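# Learning over Equivalence Regions Can Take Exponentially Many Comparisons of Planner Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde, Kulić and Smith learn a user's preferred path by keeping a belief over equivalence regions, the sets of constraint weights that share an optimal path. Their likelihood treats a comparison as a coin flip when its hyperplane cuts the true region, and they show only paths that are optimal for some weight. We prove that under these two conditions every learner can need exponentially many queries to identify the true region exactly. One family of instances has exponentially many regions $N$ and requires $N^{1-o(1)}$ queries. Another has $d$ constraints and $O(d)$ edges and requires $2^{\Omega(d)}$ queries. In the second family, one region fills almost the whole weight space, yet under a uniform prior over regions its posterior stays exponentially small for exponentially many queries, whatever is asked and answered. For integer travel times of polynomial size, fixed accuracy and freely chosen pairs, polylogarithmically many queries suffice with two constraints, while three constraints can require a number linear in $N$. Removing either condition makes our instances learnable with polynomially many queries.

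## I. Introduction

An operator can tell a mobile robot which areas to avoid, but can rarely say how much travel time each rule is worth. Active preference learning infers these weights from choices between pairs of paths. Each choice takes the operator's attention, so the number of queries is the main cost.

Wilde, Kulić and Smith [1] observe that the robot only needs to know which path is optimal. They group the weights into *equivalence regions* and treat each region as one hypothesis. Their method makes two simplifications:

1. If the hyperplane of a comparison passes through a region, both answers have likelihood $1/2$ under that region.
2. The user only sees paths that the planner returns for some weight.

Their convergence result gives no rate. We ask which rate the best query policy could achieve, and find that in the worst case it is hardly better than trying the regions one at a time.

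This does not follow from the number of regions being large. A small graph with many paths contains local detours, and one question about a detour can be informative about exponentially many regions. Our constructions use error-correcting codes to keep every useful question of this kind out of the planner's reach.

*Related work.* Greedy Bayesian test selection is usually analysed relative to the optimal policy [3]. Jia et al. [4] give such guarantees for tables with entries $+$, $-$ and "coin flip", which is the form of the likelihood in [1]. They also show that tables with few deterministic entries per test need many tests. Our Lemma 1 is a variant of that observation. The difficulty here is to obtain an exponentially large table of this kind from a small graph.

The closest statement to ours is a remark in the follow-up paper [2]: on some instances every query updates only a few regions, which slows convergence. The remark comes with no instance or bound. We know of no earlier lower bound for this model that is superpolynomial in the size of the graph.

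For users who answer according to one fixed weight, the known results are positive. Building on Kane et al. [5], Cohen-Addad et al. [6] show that polynomially many comparisons find the optimum of any point set of bounded precision. Our results show that this fails under the likelihood of [1].

Our example with three constraints uses the neighborliness of cyclic polytopes [7], in the spirit of Bondarenko's clique bounds for comparison algorithms [8]. That example lists its paths explicitly. The exponential constructions also use the frameproof property of codes with large distance [9], Gallager's parity-check codes [10] and Johnson's bound [11].

*Contributions.* For exact identification under both simplifications, we prove lower bounds of $N^{1-o(1)}$ queries for $N$ regions (Section III-B) and $2^{\Omega(m)}$ queries for $m$ edges (Section III-C). A simple tournament uses $O(N\log N)$ queries and $N\le 2^m$, so the first exponent is optimal and the second is optimal up to a constant factor. With a uniform prior over regions, the second bound also applies to the posterior of [1] when the user is error-free and has a fixed weight. We then show that, for integer times of polynomial size, polynomial lower bounds begin at exactly three constraints (Section IV-A). Finally, we show that our instances need both simplifications to be hard (Section IV-B).

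## II. Problem Formulation

### A. Preliminaries

An *instance* consists of a strongly connected directed multigraph with $m$ edges and positive integer travel times, a start, a goal, $d$ edge sets called *constraints*, and a bound $w^{\max}$. A simple path $Q$ from start to goal has the cost function
$$C_Q(w)=t(Q)+\phi(Q)\cdot w,\qquad w\in[0,w^{\max}]^d,$$
where $t(Q)$ is its travel time and $\phi_j(Q)$ counts its edges in constraint $j$. We let $B\ge4$ be an upper bound on all $t(Q)$ and $\phi_j(Q)$. Paths with the same cost function are identified.

A *planner path* is a path that is optimal for at least one weight. The weights for which $Q$ is optimal form a polytope $\Omega_Q$. The full-dimensional ones are the *equivalence regions*, and $N$ is their number. In the interior of $\Omega_Q$, the path $Q$ is the unique optimum. Distinct regions have distinct vectors $\phi$, so
$$N\le\min\{2^m,(m+1)^d,(B+1)^d\}.$$

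**Definition 1 (Type).** For a query $(Q,Q')$ of two distinct paths, a region has *type* $+$ if $C_Q\le C_{Q'}$ throughout the region, type $-$ if $C_Q\ge C_{Q'}$ throughout, and type $*$ otherwise.

We consider both observation models of [1]. Answers are independent, and the accuracy $p\in(1/2,1]$ may depend on the pair.

- The *pointwise user* [1, Eq. (2)] has a weight $w^*$ and picks the path that is cheaper at $w^*$ with probability $p$.
- The *region user* [1, Eq. (3)] has a true region $\Omega^*$ and picks $Q$ with probability $p$, $1-p$ or $1/2$ when $\Omega^*$ has type $+$, $-$ or $*$, respectively.

The *region posterior* [1, Eq. (5)] is the Bayesian posterior under the second model, possibly computed with estimated accuracies.

### B. Problem statement

**Problem 1 (Region identification).** Given an instance and a region user, output $\Omega^*$ after at most $T$ queries, each a pair of planner paths.

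The learner may be adaptive and randomized and has unlimited computing time. Unlike in [1], a query need not contain the current path. Our lower bounds hold for all accuracies, including $p=1$. Our upper bounds assume that all accuracies are at least a known constant greater than $1/2$.

The baseline is a *tournament*. It compares the winner so far with the path of each region in turn, and decides each match by a majority of $O(\log(N/\delta))$ answers. The true region has type $+$ whenever its own path is compared with another. Hence $O(N\log(N/\delta))$ queries suffice for success probability $1-\delta$.

## III. Lower Bounds

We first reduce the task to a statement about types, and then give the two constructions.

### A. Hard tables and their realization

**Lemma 1 (Few exceptions).** Suppose there are $M$ regions such that, for every pair of planner paths, all but at most $K$ of them have a common type. If $\Omega^*$ is uniform among these regions, every learner for Problem 1 succeeds with probability at most $(KT+1)/M$.

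*Proof.* Generate the $t$-th answer by comparing an independent uniform number $\xi_t\in[0,1]$ with the probability of picking the first path. Fix all $\xi_t$ and the learner's random bits. Consider the reference run in which each query is answered according to its common type. At most $KT$ of the regions are exceptions for some query of this run. For each remaining region the actual run equals the reference run, whose output is correct for at most one of them. ∎

The next lemma lets us work with signed coefficients. A *network* is an acyclic multigraph in which every vertex lies on a start–goal path and all such paths have the same number of edges.

**Lemma 2 (Realization).** Let a network have $n$ edges with labels $\tau_e+c_e\cdot\theta$, where $\theta\in[-W,W]^d$. Suppose that $W$, $\tau_e$ and the entries of $c_e$ are integers, and $\|c_e\|_\infty\le\kappa$ for an integer $\kappa\ge1$. Then there is an instance with $d$ constraints, $2\kappa n+1$ edges, $w^{\max}=2W$ and the same paths, in which cost differences at $w=\theta+W\mathbf 1$ equal differences of label sums. Its bound $B$ is polynomial in $n,d,\kappa,W$ and $\max_e|\tau_e|$.

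*Proof.* Replace each edge $e$ by a chain of $2\kappa$ edges, and put $\kappa+c_{e,j}$ of them into constraint $j$. Give the chain total time $t_0+\tau_e-W\sum_jc_{e,j}$, where $t_0=2\kappa+Wd\kappa+\max_e|\tau_e|$. This total splits into $2\kappa$ positive integers. The chain costs its label plus $t_0+\kappa\sum_jw_j$, and the added terms cancel between paths. One edge from the goal to the start makes the graph strongly connected and creates no new path. ∎

From now on, the cost of a path means its label sum.

### B. Nearly one query per region

**Theorem 1.** For every integer $k\ge1$ and prime $q\ge2k+3$ there is an instance with
$$d=20k+14,\qquad m=O(k^2q^6),\qquad B=q^{O(1)},\qquad q^k\le N\le q^{k+2},$$
on which every learner for Problem 1 has worst-case success probability at most $(2T+1)/q^k$.

Thus $\Omega(N^{1-2/(k+2)})$ queries are needed for success probability $2/3$. For fixed $k$ the bound is $m^{\Omega(d)}$, against the tournament's $m^{O(d)}$. For $q=\Theta(k)$ and $k\to\infty$, we have $N\ge2^{\Omega(m^{1/8})}$ and the bound is $N^{1-o(1)}$.

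The construction has one path for every word. Auxiliary paths ensure that only the paths of codewords can be optimal. They come in a left and a right copy with separate weights, which prevents comparisons among them from being informative.

*Proof.* **The code.** Let $D=2k+1$. Let $\mathcal C\subset\mathbb F_q^D$ be the Reed–Solomon code of evaluations at $1,\dots,D$ of polynomials of degree less than $k$. It has $q^k$ words, and two of them agree in at most $k-1$ positions.

The *windows* are the sets $\{j,\dots,j+k\}$ for $1\le j\le k+1$. A word on a window is *invalid* if no codeword extends it, which means that it violates one linear equation modulo $q$. Consecutive windows share $k$ positions. Hence every word outside $\mathcal C$ is invalid on some window.

**The network.** Regard symbols as integers $0,\dots,q-1$. The parameters are four numbers $\lambda_1,\dots,\lambda_4$ and the coefficients of real polynomials $a_i,b_i$ of degree at most four, for $1\le i\le D$. So $d=10D+4$. For a partial word $z$, write $a(z)=\sum_i a_i(z_i)$, summed over its domain, and likewise $b(z)$. The paths are as follows.

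| Word | Paths and costs |
|---|---|
| $y\in\mathbb F_q^D$ | $P_y$: $\ a(y)+b(y)+\lambda_1+\lambda_2+\lambda_3+\lambda_4+1$ |
| $z$ invalid on a window | $L_z$: $\ 4(a(z)+\lambda_1)$, and $R_z$: $\ 4(b(z)+\lambda_3)$ |
| $z$ arbitrary on the complement of a window | $L_z$: $\ 4(a(z)+\lambda_2)$, and $R_z$: $\ 4(b(z)+\lambda_4)$ |

Each family is a separate branch from start to goal that reads one symbol per layer. A branch for invalid words tracks the partial sum of its equation modulo $q$, and so has $O(kq^2)$ edges. We pad all branches to $D$ layers. The network has $O(k^2q^2)$ edges and coefficients at most $4q^4$, so Lemma 2 gives $m=O(k^2q^6)$. All parameter values used below have size $q^{O(1)}$, and we choose $W=q^{O(1)}$ to contain them.

If $y\notin\mathcal C$, restrict it to a window on which it is invalid and to the complement of that window. The four corresponding auxiliary paths have average cost one less than $P_y$. So $P_y$ is not a planner path, and
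$$N\le q^k+2(k+1)q^{k+1}\le q^{k+2}.$$

**Claim.** Let $Q\ne Q'$ be planner paths, and let $z'$ be the word of $Q'$. If $x\in\mathcal C$ does not extend $z'$, there is a point at which $P_x$ is the unique optimum and $Q$ is strictly cheaper than $Q'$.

*Case 1: $Q=P_y$ with $y\in\mathcal C$.* Start from
$$a_i(s)=b_i(s)=2(s-x_i)^2,\qquad \lambda=(-1,1,-1,1).$$
Here $P_x$ costs $1$. Every other path costs at least $4$, since an invalid word differs from $x$ somewhere. In particular every $P_x$ has a full-dimensional region, so $N\ge q^k$. The path $P_x$ stays uniquely optimal if we add to both $a_i$ and $b_i$ a nonnegative polynomial $g$ with $g(x_i)=0$.

Choose $i$ with $z'_i\ne x_i$. If $Q'=P_{z'}$, choose it so that also $z'_i\ne y_i$, which is possible because $2(k-1)<D$. Let $H=4Dq^2$.

- If $z'_i\ne y_i$, take $g=H(s-x_i)^2(s-y_i)^2$. The cost of $Q$ is unchanged, and that of $Q'$ rises by at least $2H$.
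- If $z'_i=y_i$, then $Q'$ is auxiliary. Take $g=H(s-x_i)^2$. The cost of $Q$ rises by $2g(y_i)$ and that of $Q'$ by $4g(y_i)$, where $g(y_i)\ge H$.

Initially $Q$ costs at most $4Dq^2+1<2H$ and $Q'$ has positive cost. So $Q$ ends up cheaper.

*Case 2: $Q$ is auxiliary.* By symmetry let $Q=L_z$. If $Q'=L_{z'}$, then $z$ and $z'$ differ in a symbol or in their domains. Setting one $a_i$ to $\pm s$ or $\pm1$, and the rest to zero, gives $a(z)<a(z')$. For any other $Q'$, take $a=0$. In both cases $|a(\cdot)|\le q$ on all partial words. Put $\sigma=2q+1$ and
$$b_i(s)=10\sigma(s-x_i)^2,\qquad\lambda=(\sigma,\sigma,-4\sigma,2\sigma).$$
Then $P_x$ costs at most $q+1$. Every left path costs between $4(q+1)$ and $6\sigma$. Every right path, and every $P_y$ with $y\neq x$, costs at least $8\sigma$. This proves the claim.

Each path's word has at least $k$ positions, so at most one codeword extends it. Apply the claim to $(Q,Q')$ and to $(Q',Q)$. All but at most two of the regions $\Omega_{P_x}$ then have type $*$, and Lemma 1 applies with $K=2$. ∎

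### C. Graphs of linear size and the posterior

Theorem 1 assumes that the user follows the region model. One might instead regard that model as a computational device, and hope that the region posterior still concentrates quickly for a pointwise user. The next result rules this out.

**Theorem 2.** There is a constant $\gamma>0$ with the following property. For every sufficiently large multiple $d$ of $20$, there are an integer $M\ge2^{\gamma d}$ and an instance with $d$ constraints, $m=O(d)$ and $B=d^{O(1)}$ such that:

(a) Every learner for Problem 1 has worst-case success probability at most $(1600T+1)/M$.

(b) One region $\Omega_0$ contains at least a fraction $1-2e^{-d/16}$ of the weight space. Under the uniform prior over regions, its region posterior is at most $2/M$ after any $T\le M/3200$ comparisons of planner paths. This holds for all answers and accuracy estimates for which the posterior is defined.

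We need a binary code whose complement is accepted by a network of linear size. The following lemma is proved in the Appendix.

**Lemma 3 (Balanced code).** There are constants $c\in\mathbb N$ and $\gamma>0$ such that, for all large $D$, there are $c$ partitions of $\{1,\dots,D\}$ with the following property. Let $\mathcal C\subset\{\pm1\}^D$ consist of the words whose product over every block of every partition is $1$. Then $|\mathcal C|\ge2^{2\gamma D}$, and $|x\cdot y|\le D/800$ for distinct $x,y\in\mathcal C$.

*Proof of Theorem 2.* Let $D=d/2$ and $M=|\mathcal C|$. The parameters are $a,b\in[-1,1]^D$. We work with scores $S$, the negatives of costs:
$$S(P_0)=\tfrac32D,\qquad S(P_y)=y\cdot(a+b)-1\quad(y\in\{\pm1\}^D),$$
$$S(L_z)=2z\cdot a,\qquad S(R_z)=2z\cdot b\quad(z\in\{\pm1\}^D\setminus\mathcal C).$$

The path $P_0$ is a chain of $D$ edges, and the paths $P_y$ form a series of $D$ pairs of parallel edges. For each partition, a left branch and a right branch read $z$ block by block. They have three states: the current block has product $1$ so far, it has product $-1$ so far, or a completed block had product $-1$. Only the third state is accepted, and we delete vertices that lie on no accepted path. Lemma 2 with $\kappa=2$ and $W=1$ gives $m=O(d)$.

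If $y\notin\mathcal C$, one of $L_y,R_y$ scores more than $P_y$, so $P_y$ is not a planner path. Write $\Omega_x$ for the region of $P_x$ with $x\in\mathcal C$, and $\Omega_0$ for that of $P_0$. The path $P_0$ is uniquely optimal whenever $\|a\|_1,\|b\|_1<3D/4$. By Hoeffding's inequality this holds on at least a fraction $1-2e^{-D/8}$ of the box.

We will show that **for every query, all but at most 1600 of the regions $\Omega_x$ have the same type as $\Omega_0$.**

*Step 1: The exceptions.* Call $x\in\mathcal C$ *correlated* with a word $z$ if $|x\cdot z|>D/20$. Suppose $K\ge1$ codewords are correlated with $z$, and let $v$ be their sum, each taken with the sign of $x\cdot z$. Then
$$KD/20<z\cdot v\le\sqrt D\,\sqrt{KD+K^2D/800},$$
so $K<800$. A query involves at most two words. We discard the codewords correlated with either, and fix any remaining $x$.

*Step 2: Points inside $\Omega_x$.* Call $\alpha\in[-1,1]^D$ *admissible* if its negative entries have total absolute value at most $1/10$, and $A=\sum_i\alpha_i$ lies in $[3D/4,D-2]$. For such $\alpha$ put
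$$a_i=\alpha_ix_i,\qquad b=\beta x,\qquad \beta=(A+\tfrac32)/D\in[\tfrac34,1].\tag{1}$$
At this point $S(P_x)=2A+\frac12>S(P_0)$. Moreover,
$$S(L_z)=2A-4\sum_{i:\,z_i\ne x_i}\alpha_i\le2A+\tfrac25,\qquad S(R_z)\le2\beta(D-2)\le2A.$$
Since every $\alpha_i+\beta$ is positive, $P_x$ also beats every other $P_y$. So $P_x$ is the unique optimum at (1). This step applies to every codeword, so all $\Omega_x$ are full-dimensional.

*Step 3: Queries $(P_0,Q)$.* The region $\Omega_0$ has type $+$. Take any $(a,b)\in\Omega_x$. No two codewords differ in exactly one position. Hence a sign vector of $a$, with one entry flipped if necessary, gives a left path with score at least $2\|a\|_1-4$. The same holds for $b$. The score of $P_x$ is at least the average of these two scores, so
$$(\|a\|_1-x\cdot a)+(\|b\|_1-x\cdot b)\le3.$$
The entries of $a$ whose sign is opposite to $x$ therefore have total absolute value at most $3/2$. For the word $z$ of $Q$, this gives $z\cdot a\le(D+x\cdot z)/2+3/2$, and likewise for $b$. Thus
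$$S(Q)\le D+x\cdot z+3<\tfrac32D,$$
and $\Omega_x$ also has type $+$.

*Step 4: Queries $(Q,Q')$ without $P_0$.* We find a point with $S(Q)>S(Q')$ in each of $\Omega_0$ and $\Omega_x$. Exchanging $Q$ and $Q'$ then shows that both regions have type $*$.

Write $S(Q)-S(Q')=u\cdot a+v\cdot b+e$, with integer vectors $u,v$ and $|e|\le1$. Because $x$ is correlated with neither word,
$$|u\cdot x|+|v\cdot x|\le D/5.\tag{2}$$
Two right paths are handled like two left paths, by exchanging $a$ and $b$. Two situations remain.

- (i) Both are left paths. Then $u\ne0$, $v=0$ and $e=0$.
- (ii) The paths are of different kinds among $L,R,P$, or they are $P_y$ and $P_{y'}$. For different kinds, no entry of $u$ is zero. For $P_y$ and $P_{y'}$, we have $\|u\|_1=D-y\cdot y'$. Either way, $\|u\|_1\ge0.99D$.

In both situations, the point $a=\frac12\operatorname{sign}(u)$, $b=0$ lies in $\Omega_0$ and has $S(Q)>S(Q')$.

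For $\Omega_x$, let $J=\{i:u_ix_i<0\}$. If $|J|\ge D/5+2$, set $\alpha_i=0$ on $D/5+2$ elements of $J$ and $\alpha_i=1$ elsewhere. This is admissible for large $D$. By (2), the score difference at (1) is at least $(D/5+2)-D/5-1>0$.

Otherwise set $\alpha_i=-1/(10D)$ on $J$ and $\alpha_i=0.99$ elsewhere, which is again admissible for large $D$. Every term of $u\cdot a$ with $u_i\ne0$ is now positive, which settles (i). In situation (ii),
$$u\cdot a\ge0.99\sum_{i\notin J}|u_i|=0.99\,\frac{\|u\|_1+u\cdot x}{2}\ge0.39D,$$
whereas $|v\cdot b+e|\le D/5+1$. This completes Step 4.

Part (a) now follows from Lemma 1. For (b), the likelihood of an answer depends on a region only through its type. After $T$ queries, at least $M-1600T\ge M/2$ regions have received exactly the same factors as $\Omega_0$. They all have the same posterior, which is therefore at most $2/M$. ∎

*Remark.* Part (b) covers every rule for choosing queries, even one that knows $w^*$. Suppose Algorithm 1 of [1] uses a uniform prior over all regions, has budget at most $M/3200$, and breaks ties uniformly. It then returns $\Omega_0$ with probability at most $2/M$, even for an error-free pointwise user with $w^*\in\Omega_0$.

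## IV. Upper Bounds

We now examine which assumptions the lower bounds need. We use the following form of the pigeonhole argument of [5].

**Lemma 4 (Short chains).** There is $\ell_0=O(d\log(dB))$ such that every sequence $f_1,\dots,f_\ell$ of cost functions with $\ell>\ell_0$ has an index $r\ge1$ with
$$f_{r+1}-f_1=\sum_{i<r}\mu_i(f_{i+1}-f_i),\qquad\mu_i\ge0.$$

*Proof.* Let $g_i=f_{i+1}-f_i$. Each has $d+1$ integer coefficients in $[-B,B]$, so the $2^{\ell-1}$ subset sums take at most $(2\ell B+1)^{d+1}$ values. For $\ell>\ell_0$ two of them coincide. This gives $\sum_{i\le r}\varepsilon_ig_i=0$ with $\varepsilon_i\in\{0,\pm1\}$ and, after a change of sign, $\varepsilon_r=-1$. Add this relation to $f_{r+1}-f_1=\sum_{i\le r}g_i$. ∎

### A. Two constraints versus three

**Theorem 3.** (a) For $d\le2$, integer times and $0<\delta\le1/2$, Problem 1 can be solved with probability $1-\delta$ using $O\big(\log^4B\cdot\log(\delta^{-1}\log B)\big)$ queries.

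(b) For every $N\ge3$ there is an instance with $d=3$, $N$ regions and $m,B\le N^{O(1)}$, on which every learner for Problem 1 has worst-case success probability at most $(2T+1)/N$.

Part (a) rests on a fact about the plane.

**Lemma 5 (Crossing families).** For $d\le2$, there are no nine regions such that the query formed by any two of their paths has type $*$ on all seven others.

*Proof.* We may assume $d=2$ by adding an unused weight. Suppose nine such regions exist. The line on which two of the paths tie meets the interiors of the other seven regions. Choose affine coordinates $(\xi,\eta)$ in which this line is $\xi=0$. Each of the seven cost functions is the strict minimum somewhere on the line, so their $\eta$-coefficients are distinct. Number them $f_1,\dots,f_7$ in order of these coefficients.

For $i<j<k$, choose $\lambda\in(0,1)$ so that
$$h_{ijk}=\lambda f_i+(1-\lambda)f_k-f_j$$
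depends only on $\xi$. Since $f_j$ is the strict minimum somewhere on the line, $h_{ijk}(0)>0$.

Let $i<j<k<l$. Region $j$ contains a point where $f_l<f_k$. There $f_j\le f_l<f_k$, so $h_{jkl}<0\le h_{ijk}$. Region $k$ contains a point where $f_i<f_j$, and there $h_{ijk}<0\le h_{jkl}$. Thus $\{h_{ijk}<0\}$ and $\{h_{jkl}<0\}$ are half-lines, neither containing the other. The two functions therefore have slopes of opposite signs.

The signs must then alternate along
$$123,\ 234,\ 345,\ 456,\ 567,\ 356,\ 235,\ 123.$$
This cycle has length seven, a contradiction. ∎

*Proof of Theorem 3.* (a) Let $s=8\ell_0+1=O(\log B)$, and let $\mathcal S$ be a set of at least $s$ regions. We claim that for some query, every type excludes at least $(|\mathcal S|-2)/s^3$ members of $\mathcal S$.

Suppose not. Then each pair from $\mathcal S$ has a type from which less than a fraction $s^{-3}$ of the other members deviate. A random $s$-subset contains, in expectation, fewer than one triple formed by a pair and a deviating region. So there is an $s$-subset in which every pair has a single type on all the other members.

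Write $i\prec j$ if this type is $+$ for the query $(i,j)$. This is a strict partial order: transitivity follows by comparing the three cost functions on a fourth region. By Lemma 5, antichains have at most eight elements. Hence there is a chain $f_1\prec\dots\prec f_{\ell_0+1}$. Take $r$ from Lemma 4. On the region of $f_{r+1}$, every difference $f_{i+1}-f_i$ with $i<r$ is nonnegative, so $f_{r+1}\ge f_1$ there. But $f_{r+1}<f_1$ in the interior of that region. This proves the claim.

The learner starts with all regions as candidates. It repeats the query given by the claim until it can tell the true type, and keeps the candidates of that type. Once fewer than $s$ remain, it compares the paths of any two candidates. These two regions have opposite types, so at least one is removed. There are $O(s^3\log N)=O(\log^4B)$ rounds. The answer probabilities of the three types are separated by a constant, so $O(\log(\delta^{-1}\log B))$ repetitions per round suffice.

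(b) Take $N$ parallel edges with labels $s^4+\theta_3s^3+\theta_2s^2+\theta_1s$ for $s=1,\dots,N$. Let $x\neq y$ be two of these indices. With $W=O(N^3)$, we can make the costs equal, up to a common constant, to
$$(s-x)^2\big((s-y)^2+N^{-2}\big).$$
Then $x$ is the unique best path and $y$ is the unique second best. So every query has type $*$ on all regions except its own two. Apply Lemmas 2 and 1. ∎

### B. Removing either simplification

The following bounds are adaptations of results in [6]. Both apply to the instances of Theorems 1 and 2.

**Proposition 1.** (a) Suppose the user is pointwise and error-free, and no two distinct paths tie at $w^*$. Then an expected number of comparisons of planner paths that is polynomial in $d$ and $\log B$ finds the optimal path.

(b) Suppose the graph is acyclic apart from edges into the start, and arbitrary paths may be shown. Then $O(m\log(m/\delta))$ queries to a region user identify $\Omega^*$ with probability $1-\delta$.

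*Proof.* (a) The conic dimension $k$ of a point set is the greatest length of a sequence $y_1,y_2,\dots$ in the set such that no $y_t-y_1$ with $t\ge2$ is a nonnegative combination of the differences $y_{i+1}-y_i$ with $i\le t-2$. By [6, Theorem 1.2], an unknown linear function can be minimized over $N$ points with $O(k\log k\log N)$ comparisons in expectation. Apply this to the vectors $(t,\phi)$ of the regions. Lemma 4 gives $k\le\ell_0$, and $\log N=O(d\log B)$.

(b) Consider the vertices on start–goal paths in topological order, and store one prefix for each. The candidates at a vertex $v$ are the stored prefixes of its predecessors, each extended by an edge into $v$. Append the same path from $v$ to the goal to all candidates, run a tournament, and store the winning prefix. There are at most $m$ matches in total.

Let $P^*$ be a path of $\Omega^*$. We claim that at every vertex of $P^*$, the stored prefix has the same cost function as the prefix of $P^*$. By induction, some candidate has this cost function. Throughout $\Omega^*$ it is at most as expensive as any other candidate, since otherwise $P^*$ could be improved. So its matches have type $+$. With $O(\log(m/\delta))$ answers per match, all such matches are won with probability at least $1-\delta$. ∎

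## V. Discussion

*User models.* The region user also describes a person with a stable favourite path but unstable weights. Suppose the weights may move within $\Omega^*$ in response to each query, and every answer is correct for the current weights. Such a person can reproduce the region user with $p=1$. Theorems 1, 2(a) and 3(b) therefore apply to every learner that shows planner paths and must tolerate this drift.

*Scope of the bounds.* The results concern exact identification in the worst case, and do not contradict the simulations in [1]. Our graphs are not floor plans, and the constant $\gamma$ is small and has not been optimized. Theorem 2(b) uses the uniform prior over all regions. It does not cover a prior proportional to volume or a sampled subset of the regions.

## VI. Conclusions and Future Work

With the region likelihood and planner paths, no query policy identifies the true region with polynomially many queries on all instances, and the tournament is close to optimal in the worst case. A polynomial guarantee requires a change to the model. One can keep information about weights inside a region when the user is pointwise, or, on acyclic graphs, show paths that are optimal for no weight.

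Two questions remain open. One is whether the exponential bound holds on planar grids with connected constraints. The other is the correct power of $\log B$ for two constraints.

## Appendix: Proof of Lemma 3

We use a first-moment argument in the style of [10]. Let $h$ be the binary entropy function and $h_0=h(\frac12-\frac1{1600})$. Fix $\rho\in(h_0,1)$, and then $\beta\in(0,\frac12)$ with $h(\beta)<0.3\rho$. Let $c$ be a large constant and $r=\lceil\rho D/c\rceil$. For large $D$ we have $\rho D\le cr\le D$.

For each of the $c$ partitions, assign every coordinate independently and uniformly to one of $r$ blocks. The code $\mathcal C$ is a group under coordinatewise multiplication, and
$$|\mathcal C|\ge2^{D-cr}\ge2^{(1-\rho)D-c}.$$
So $\gamma=(1-\rho)/4$ works for large $D$. Call a word *bad* if it has $j\ge1$ entries equal to $-1$ and $|j-D/2|>D/1600$. By the group property, it suffices that no codeword is bad.

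Let $\pi_j$ be the probability that such a word satisfies one partition. We have
$$\pi_j\le(j/r)^{j/2}\qquad\text{and}\qquad \pi_j=2^{-r}\sum_{l=0}^r\binom rl\Big(1-\frac{2l}r\Big)^j\le2\Big(\frac{1+e^{-2j/r}}2\Big)^r.$$
The first bound holds because the $j$ coordinates must admit a pairing in which each pair shares a block. The identity follows by expanding the indicator that all $r$ block products equal $1$. The last inequality uses $|1-2l/r|\le e^{-2\min(l,r-l)/r}$.

We bound the expected number of bad codewords in three ranges.

- For $1\le j\le r/4$ and large $c$, we have $\binom Dj\pi_j^c\le\big((ec/\rho)\,4^{1-c/2}\big)^j\le4^{-j}$. These terms sum to at most $1/3$.
- For $r/4<j\le\beta D$, there are at most $2^{h(\beta)D}$ words. Since $(1+e^{-1/2})/2<2^{-0.3}$, each is a codeword with probability at most $2^{c-0.3\rho D}$. The total is $o(1)$.
- For $j>\beta D$, there are at most $2^{h_0D+1}$ bad words, and $j/r\ge\beta c$. Each is a codeword with probability at most $2^c\big((1+e^{-2\beta c})/2\big)^{\rho D}$. As $\rho>h_0$, the total is $o(1)$ when $c$ is large enough.

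The expectation is below one for large $D$, so some choice of partitions has no bad codeword. ∎
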